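\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bx}{\beta_{\mathrm{x}}}
\newcommand{\hx}{h_{\mathrm{x}}}
\newcommand{\ky}{\kappa_{\mathrm{y}}}
\newcommand{\dd}{\mathrm{d}}

\title{Better Left Discrete: \\ A Sharp Threshold for Conic Reformulations of \\ Wasserstein Logistic Regression with Bounded Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} Type-1 Wasserstein logistic regression has an exact conic reformulation when every feature is discrete or unbounded. For bounded continuous features and general transport norms, the available reformulations need a piece-wise affine loss. We ask whether this restriction can be removed, that is, whether the worst-case expected log-loss can be expressed with finitely many exponential, power and semialgebraic cones. The last class contains all linear, second-order and semidefinite cones.

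\noindent\textbf{Methodology/results:} Relax $K\ge2$ binary features to the cube $[0,1]^K$, keep the training data binary, and measure transport in the $p$-norm. We prove that a reformulation exists for all such instances if and only if $p=1$ or $p>K$. For $1<p\le K$ there is none of any size, already for one sample whose label cannot be perturbed. For $p>K$ we construct one from semidefinite, exponential and power cones. We also treat the Euclidean norm with unperturbed labels and arbitrary data. Among the closed convex semialgebraic supports with non-empty interior in dimension at least two, only the whole space admits a reformulation for all training sets and radii. The lower bounds combine Ax's work on Schanuel's conjecture with a curvature estimate.

\noindent\textbf{Managerial implications:} Replacing binary features with bounded continuous ones can turn a model that conic solvers accept into one that they can only approximate. Two features suffice. Our results concern exact formulations and do not imply computational hardness.
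\end{abstract}

\section{Introduction}

Wasserstein classifiers minimize the expected loss under the worst distribution near the empirical one. They are attractive in part because this worst case can often be written exactly as a conic program. Theorem~1 of \cite{BSW} covers two settings with mixed discrete and continuous features. In the first, the loss is convex and Lipschitz continuous and the continuous features are unrestricted. In the second, the loss is piece-wise affine and the continuous features obey conic constraints. Logistic regression with bounded continuous features belongs to neither. \cite{BSW} point out this gap when they replace discrete features with their convex hull, and their experiments bridge it with piece-wise affine approximations of the log-loss.

Their ground metric suggests a precise test of whether the gap can be closed. It charges the $p$-th root of the Hamming distance for changing the $K$ discrete features. For binary features this is the $p$-norm distance, so we can keep the data and the norm and enlarge the support from $\{0,1\}^K$ to $[0,1]^K$. The discrete model has an exact exponential cone formulation for all $p$ and $K$. We show that the answer for the cube depends on which of these two parameters is larger.

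Our contributions are as follows.
\begin{enumerate}
\item[\emph{(i)}] For \emph{binary data on the cube} with $K\ge2$, an exact finite conic reformulation exists for all instances if and only if $p=1$ or $p>K$ (Theorem~\ref{thm:cube}). The negative half uses unperturbed labels. It includes the unit square with the Euclidean norm.
\item[\emph{(ii)}] For \emph{general data and the Euclidean norm}, every closed convex semialgebraic support other than the whole space has a one-sample instance without a reformulation, provided that it has non-empty interior and dimension at least two (Theorem~\ref{thm:support}). This holds for unperturbed labels and, on bounded supports, whenever a label change costs at least twice the diameter.
\item[\emph{(iii)}] Both lower bounds follow from a \emph{necessary condition} for one-sample instances (Proposition~\ref{prop:gap}). At a worst-case point, optimality requires the transport cost to be at least as curved as the loss. A conic reformulation forces a quantitative margin between the two curvatures.
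\end{enumerate}

The closest earlier work is that of \cite{BSW} and \cite{SA15,SA19}, where the two settings above originate. \cite{Selvi} introduce the mixed-feature logistic model, and \cite{Sun} give a graph-based formulation for weighted Hamming metrics. Both leave the continuous features unrestricted. We know of no published result that rules out a finite conic reformulation of Wasserstein logistic regression.

Our work also relates to lower bounds for conic lifts. \cite{Fawzi}, \cite{Averkov} and \cite{Saunderson} exclude lifts by products of small cones, the last including exponential cones. \cite{Sch18} exhibits convex semialgebraic sets without semidefinite lifts. These obstructions do not cover our setting, which admits every semialgebraic cone. We borrow the pairing of primal and dual certificates from \cite{GPT}, and the use of smooth selections at generic points from \cite{Sch18}. Our algebraic input, Lemma~\ref{lem:ax}, is a dual form of a step in the proof of the theorem of \cite{Ax}.

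Section~\ref{sec:model} states the model, and Section~\ref{sec:gap} derives the necessary condition. Sections~\ref{sec:cube} and~\ref{sec:support} treat the cube and general supports. Appendix~A lists the published results that we use, and Appendix~B contains the proofs.

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$ and $\ell(e)=\log(1+\exp e)$, so that $\ell'\in(0,1)$ and $\ell''=\ell'(1-\ell')$. The derivative in direction $h$ is $D_h$. Semialgebraic sets may have arbitrary real coefficients.

\section{Wasserstein Logistic Regression with Bounded Features}\label{sec:model}

Fix a closed convex support $\X\subseteq\R^K$, samples $(x^n,y^n)\in\X\times\{-1,+1\}$, $n\in[N]$, and the ground metric $\|x-x'\|_p+\ky\mathbf{1}[y\ne y']$, where $p\in[1,\infty]$ and $\ky\in(0,\infty]$. If $\ky=\infty$, labels cannot be perturbed. Let $\mathfrak{B}_\epsilon$ be the type-1 Wasserstein ball of radius $\epsilon>0$ around the empirical distribution. The learning problem minimizes
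\[
R(\beta)=\sup_{\mathbb{P}\in\mathfrak{B}_\epsilon}\mathbb{E}_{\mathbb{P}}\big[\ell(-y[\beta_0+\bx^\top x])\big]
\]
over $\beta=(\beta_0,\bx)\in\R^{1+K}$. The function $R$ is finite and convex. By the duality behind Observation~1 of \cite{BSW}, $R(\beta)$ is the minimum of $\lambda\epsilon+\frac1N\sum_ns_n$ over all $(\lambda,s)$ satisfying
\begin{equation}\label{eq:dual}
\lambda\ge0,\qquad
\left.\begin{array}{l}
\ell(-y^n[\beta_0+\bx^\top x])\le s_n+\lambda\|x-x^n\|_p\\[1mm]
\ell(+y^n[\beta_0+\bx^\top x])\le s_n+\lambda\ky+\lambda\|x-x^n\|_p
\end{array}\right\}\quad\forall n\in[N],\ \forall x\in\X.
\end{equation}
The second row is omitted if $\ky=\infty$.

The exponential cone is the closure of $\{\sigma\in\R^3:\sigma_2>0,\ \sigma_1\ge\sigma_2\exp(\sigma_3/\sigma_2)\}$. The power cones are $\{\sigma\in\R_+^2\times\R:\sigma_1^\alpha\sigma_2^{1-\alpha}\ge|\sigma_3|\}$ for real $\alpha\in(0,1)$.

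\begin{defi}[Conic Representation]\label{def:rep}
A \emph{conic representation} of a set $S$ is a description
\[
S=\{\xi:A\xi+Bv+g\in\mathcal{K}\text{ for some }v\},
\]
where $\mathcal{K}$ is a finite product of exponential cones, power cones and closed convex semialgebraic cones. It is \emph{standard} if the semialgebraic factors are semidefinite cones, which can express linear and second-order constraints. A representation of a convex function is one of its epigraph.
\end{defi}

A representation of $R$ is what allows the worst-case loss to be inserted into a conic program, together with any further constraints or penalties on $\beta$. The known conic reformulations are of this kind. Definition~\ref{def:rep} places no limit on the size of the representation or on the effort needed to find it.

Our lower bounds use the single sample $(x^1,y^1)=(0,-1)$. For this instance, define the gain per unit of transport and its supremum by
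\[
G(x,\beta)=\frac{\ell(\beta_0+\bx^\top x)-\ell(\beta_0)}{\|x\|_p},\qquad
\Lambda(\beta)=\sup_{x\in\X\setminus\{0\}}G(x,\beta).
\]
Since $\ell$ is strictly convex, $G(\cdot,\beta)$ is non-decreasing along every ray from the origin, and strictly increasing unless $\bx^\top x=0$.

\begin{obs}\label{obs:one}
Suppose that $\Lambda(\beta)>0$ is attained at a point of norm at least $\epsilon$. If $\ky<\infty$, suppose also that
\begin{equation}\label{eq:flip}
\ell(-\beta_0-\bx^\top x)\le\ell(\beta_0)+\Lambda(\beta)(\|x\|_p+\ky)\qquad\forall x\in\X.
\end{equation}
Then $R(\beta)=\ell(\beta_0)+\epsilon\Lambda(\beta)$.
\end{obs}

\section{A Curvature Bound for Conic Reformulations}\label{sec:gap}

A logarithm in $R$ can only be produced by exponential cones, and each cone that helps to produce it adds curvature to $R$. To measure these contributions, we use derivations that obey the usual rules of calculus for polynomials and powers but violate the rule for the exponential.

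Let $\mathcal{U}$ be a non-empty connected open subset of a Euclidean space. Denote by $\mathcal{O}$ the ring of real analytic functions on $\mathcal{U}$ and by $\mathcal{F}$ its field of fractions. Let $\chi:\mathcal{O}\to\R$ be a linear functional that vanishes on constants. A \emph{$\chi$-derivation} is an $\R$-linear map $\partial:\mathcal{F}\to\mathcal{F}$ that satisfies the product rule as well as
\[
\partial\exp b=(\exp b)\,(\partial b+\chi(b))\qquad\forall b\in\mathcal{O}.
\]
Applying this to $f^\alpha=\exp(\alpha\log f)$ and to $\exp\ell(b)=1+\exp b$ shows that, for $b,f\in\mathcal{O}$ with $f>0$,
\begin{equation}\label{eq:rules}
\partial f^\alpha=\alpha f^{\alpha-1}\partial f,\qquad
\partial\ell(b)=\ell'(b)\,\partial b+\ell'(b)\chi(b)-\chi(\ell(b)).
\end{equation}

\begin{lem}\label{lem:ax}
A $\chi$-derivation exists for every such $\chi$.
\end{lem}

\begin{lem}\label{lem:lift}
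Let $R$ be a finite convex function with a conic representation. There are finitely many open sets with dense union such that, on every non-empty connected open subset $\mathcal{U}$ of one of them, there are finitely many $b_i,w_i\in\mathcal{O}$ with $w_i\ge0$ and
\begin{equation}\label{eq:lift}
\partial R-\nabla R^\top\partial\beta=\sum_iw_i\,\chi(b_i),\qquad
\nabla^2R\succeq\sum_iw_i\,\nabla b_i\nabla b_i^\top
\end{equation}
for all $\chi$ and all $\chi$-derivations $\partial$. Here $\partial\beta$ applies $\partial$ to each coordinate function.
\end{lem}

We apply this to the one-sample instance with $1<p<\infty$. A \emph{patch} is a map $x(u)=(\varphi(u),u)\in\X$ on an open subset of $\R^{K-1}$ such that $\varphi$ is analytic, $\varphi(u)\ne u^\top\nabla\varphi(u)$, and the norm is analytic near each $x(u)$. Given a patch, we call $(\bar\beta,\bar u)$ \emph{regular} if the following holds for every neighborhood $V$ of $\bar u$ and all $\beta$ sufficiently close to $\bar\beta$: the supremum $\Lambda(\beta)$ is attained, all maximizers lie in $x(V)$, and $R(\beta)=\ell(\beta_0)+\epsilon\Lambda(\beta)$. For a regular pair we set
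\[
e(u)=\bar\beta_0+\bar\beta_{\mathrm{x}}^\top x(u),\qquad
F(u)=\ell(\bar\beta_0)+\Lambda(\bar\beta)\|x(u)\|_p-\ell(e(u)),\qquad
\tau=\ell'(e(\bar u)).
\]
The slack $F$ is non-negative and vanishes at $\bar u$, so $\nabla^2F(\bar u)\succeq0$. A conic representation implies more.

\begin{prop}[Curvature Gap]\label{prop:gap}
Suppose that $\X$ is semialgebraic and that the one-sample objective $R$ has a conic representation. Then there is a continuous function $\gamma:[0,1]\to\R_+$, with $\gamma(0)>0$ and finitely many zeros, such that every regular pair satisfies
\[
\nabla^2F(\bar u)\succeq\tau\,\gamma(\tau)\,\nabla e(\bar u)\nabla e(\bar u)^\top.
\]
\end{prop}

\section{The Cube with Binary Data}\label{sec:cube}

\begin{thm}[Threshold for the Cube]\label{thm:cube}
Let $K\ge2$, $\X=[0,1]^K$ and $x^n\in\{0,1\}^K$ for all $n\in[N]$.
\begin{enumerate}
\item[\emph{(i)}] If $1<p\le K$ and $\ky=\infty$, then $R$ has no conic representation when $N=1$ and $\epsilon\le1$. Moreover, for every training set, the set of all $(\beta,\lambda,s)$ satisfying~\eqref{eq:dual} has no conic representation.
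\item[\emph{(ii)}] If $p=1$ or $K<p\le\infty$, then this set and $R$ have standard conic representations for all training sets, all $\epsilon>0$ and all $\ky\in(0,\infty]$.
\end{enumerate}
\end{thm}

To see where the threshold comes from, place the sample at the origin. It suffices to check~\eqref{eq:dual} at the origin and on the facets $\{x_m=1\}$. On such a facet, the distance to the sample is $c(u)=(1+\|u\|_p^p)^{1/p}$ with $u\in[0,1]^{K-1}$. The log-loss is log-concave, while $c$ is log-convex on the region $\|u\|_p^p\le p-1$. The facet lies in the interior of this region precisely when $p>K$. If it does not, the two curvatures come arbitrarily close in relative terms, which contradicts Proposition~\ref{prop:gap}.

For $K<p<\infty$, we insert a function $A+\nu\log(c(u)-\theta)$ between the score and the largest score that~\eqref{eq:dual} permits. This reduces each facet constraint to a univariate inequality between $t\log t$ and a quadratic. The next lemma certifies the inequalities that arise. We write $D(t,\bar t)=t\log(t/\bar t)-t+\bar t$.

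\begin{lem}\label{lem:entropy}
For each $\eta\in(0,1)$ there is a set $\mathcal{Q}_\eta$ of polynomials of degree at most two that has a standard conic representation and the following properties.
\begin{enumerate}
\item[\emph{(i)}] Every $Q\in\mathcal{Q}_\eta$ satisfies $t\log t+Q(t)\ge0$ on $(0,1]$.
\item[\emph{(ii)}] We have $Q\in\mathcal{Q}_\eta$ whenever $t\log t+Q(t)=D(t,\bar t)-\rho(t-\bar t)^2$ for some $\bar t\in(0,1)$ and $\rho\ge0$ with $\rho(1-\bar t)^2\le(1-\eta)D(1,\bar t)$.
\end{enumerate}
\end{lem}

Theorem~\ref{thm:cube} is consistent with Proposition~2 of \cite{BSW}. For binary features, that result equips the cube with the metric $\|x-x'\|_1^{1/p}$, which does not come from a norm when $p>1$. The resulting model equals the discrete one and therefore has a conic representation. That metric and the $p$-norm agree on all pairs of vertices. Thus two extensions of the same discrete metric can differ in whether a reformulation exists at all.

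\section{General Supports}\label{sec:support}

For $\X=\R^K$ and $p=2$, the objective $R$ always has a standard conic representation \citep{SA15}. No other full-dimensional semialgebraic support shares this property when $K\ge2$.

\begin{thm}[Necessity of Unrestricted Features]\label{thm:support}
Let $K\ge2$ and $p=2$, and let $\X\ne\R^K$ be closed, convex and semialgebraic with non-empty interior. Suppose that $\ky=\infty$, or that $\X$ is bounded and $\ky\ge2\operatorname{diam}\X$. Then there is a training set, consisting of one interior point of $\X$, for which $R$ has no conic representation at any sufficiently small radius $\epsilon>0$.
\end{thm}

The theorem covers boxes, full-dimensional simplices, balls, orthants and even half-spaces. Its proof places the sample close to the boundary, where $\X$ resembles a half-space. For the half-space we give explicit coefficients at which the slack $F$ has a zero of order four. Such zeros survive the passage to $\X$ for a whole interval of values of $\tau$, whereas Proposition~\ref{prop:gap} permits only finitely many.

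\section{Conclusions}

The two settings in Theorem~1 of \cite{BSW} cannot be merged into one exact conic reformulation. For the log-loss on the cube with binary data, the obstruction occurs exactly for $1<p\le K$. In this range, approximations such as the piece-wise affine ones of \cite{BSW}, or iterative methods, are needed to bring the general model to a conic solver.

Two questions remain. Our construction for $p>K$ grows quickly as $p$ approaches $K$, and we do not know the smallest possible size. Our lower bounds also require label changes to be forbidden or expensive, and we have not classified the case of small $\ky$.

\section*{Appendix A: Results from the Literature}

\textbf{(A1) Cell decomposition} \citep{Wilkie,DM}. Call a set or map \emph{definable} if it is first-order definable in $(\R,+,\cdot,<,\exp)$ with real parameters. Every definable family of non-empty sets has a definable selection. Given finitely many definable subsets of and maps on $\R^m$, there is a partition of $\R^m$ into finitely many connected cells such that each set is a union of cells and each map is analytic on each open cell. The open cells have dense union.

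\textbf{(A2) Differentials} \citep{Ax,Rosenlicht}. Let $\mathcal{F}\supseteq\R$ be a field and $\dd:\mathcal{F}\to\Omega$ the universal $\R$-linear derivation into its space of K\"ahler differentials. Each $\R$-linear derivation $D$ of $\mathcal{F}$ induces an additive map $D^1$ on $\Omega$ with $D^1(f\,\dd g)=(Df)\,\dd g+f\,\dd(Dg)$. If $\rho_1,\dots,\rho_r\in\R$ are linearly independent over $\Q$ and $\sum_k\rho_k\,\dd f_k/f_k=\dd g$ for some $g\in\mathcal{F}$ and non-zero $f_k\in\mathcal{F}$, then every $f_k$ is algebraic over $\R$.

\textbf{(A3) Real varieties} \citep[Section~3.3]{BCR}. The singular points of an irreducible real algebraic set form a proper algebraic subset. Near any other point, the set is a smooth manifold. Its tangent space there is the orthogonal complement of the gradients of the polynomials that vanish on the set.

\textbf{(A4) Representable sets.} Closed convex semialgebraic subsets of $\R^2$ are second-order cone representable \citep{Sch21}. The univariate polynomials of bounded degree that are non-negative on $[0,1]$ form a semidefinite representable cone \citep{Nesterov}.

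\textbf{(A5) Conic duality.} In Definition~\ref{def:rep}, we may replace $\mathcal{K}$ with its smallest face that contains all feasible values of $A\xi+Bv+g$. Some feasible value then lies in the relative interior, so every bounded linear minimization over $S$ has a dual solution without duality gap. This replacement preserves both classes of representations: faces of semialgebraic cones are semialgebraic, faces of semidefinite cones are isomorphic to semidefinite cones, and proper faces of exponential and power cones are polyhedral. The standard cones are isomorphic to their duals. Hence, if $S\ne\emptyset$ has a standard representation, so does the cone of affine inequalities valid on $S$.

\section*{Appendix B: Proofs}

\begin{proof}[\bf Proof of Observation~\ref{obs:one}]
At every point of finite distance from the sample, the loss is at most $\ell(\beta_0)$ plus $\Lambda(\beta)$ times that distance. Thus $R(\beta)\le\ell(\beta_0)+\epsilon\Lambda(\beta)$. Moving the mass $\epsilon/\|x^\star\|_p\le1$ to the maximizer $x^\star$ attains this bound.
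\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ax}]
We follow \cite{Ax}. Set $\omega(b)=\dd(\exp b)/\exp b-\dd b\in\Omega$. This map is additive and vanishes on constants, so it is $\Q$-linear on $\mathcal{O}/\R$. We claim that it sends $\Q$-independent elements of $\mathcal{O}/\R$ to $\mathcal{F}$-independent forms.

Otherwise, take a shortest relation $\sum_if_i\omega(b_i)=0$ among such elements, normalized to $f_1=1$. For each partial derivative $D$ we have $D^1(\dd g/g)=\dd(Dg/g)$, and thus $D^1\omega(b_i)=0$. Applying $D^1$ gives the shorter relation $\sum_i(Df_i)\omega(b_i)=0$, which must be trivial. Hence all $f_i$ are real constants.

Write $f_i=\sum_kn_{ik}\rho_k$ with integers $n_{ik}$ and $\Q$-independent reals $\rho_k$, and set $\tilde b_k=\sum_in_{ik}b_i$. The relation becomes
\[
\sum_k\rho_k\,\frac{\dd(\exp\tilde b_k)}{\exp\tilde b_k}=\dd\Big(\sum_k\rho_k\tilde b_k\Big).
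\]
By (A2), each $\exp\tilde b_k$ is algebraic over $\R$, and hence constant on the connected set $\mathcal{U}$. Independence of the $b_i$ forces all $n_{ik}=0$, which contradicts $f_1=1$.

The claim yields an $\mathcal{F}$-linear map $\Phi:\Omega\to\mathcal{F}$ with $\Phi(\omega(b))=\chi(b)$ on a $\Q$-basis of $\mathcal{O}/\R$, and thus for all $b$. We take $\partial=\Phi\circ\dd$.
\end{proof}

The proofs of Lemma~\ref{lem:lift} and Proposition~\ref{prop:gap} need one auxiliary result.

\begin{lem}\label{lem:tangent}
Let $S\subseteq\R^m$ be semialgebraic, and let $\sigma,\zeta\in\mathcal{O}^m$ with $\sigma(\mathcal{U})\subseteq S$. Suppose that, for every $\beta\in\mathcal{U}$, the vector $\zeta(\beta)$ is orthogonal to the velocity at $\sigma(\beta)$ of every smooth curve in $S$ that passes through $\sigma(\beta)$. Then $\zeta^\top\partial\sigma=0$ for every $\R$-linear derivation $\partial$ of $\mathcal{F}$.
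\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tangent}]
The ideal $I$ of polynomials vanishing on $\sigma(\mathcal{U})$ is prime because $\mathcal{O}$ has no zero divisors. Its zero set $Z$ is therefore irreducible. Describe $S$ by sign conditions on finitely many polynomials. For $\beta$ in a dense open subset of $\mathcal{U}$, the point $\sigma(\beta)$ is non-singular on $Z$, the describing polynomials outside $I$ are non-zero at $\sigma(\beta)$, and the denominators of $\partial\sigma$ are non-zero at $\beta$.

Near such a point $\sigma(\beta)$, all describing polynomials have constant sign on $Z$, so $Z$ is locally contained in $S$. Thus $\zeta(\beta)$ is orthogonal to the tangent space of $Z$. For $P\in I$, applying $\partial$ to $P(\sigma)=0$ gives $\nabla P(\sigma)^\top\partial\sigma=0$. By (A3), $(\partial\sigma)(\beta)$ lies in that tangent space. Hence $\zeta^\top\partial\sigma$ vanishes on a dense set and is zero in $\mathcal{F}$.
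\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lift}]
Write the epigraph of $R$ as $\{(\beta,t):A\beta+at+Bv+g\in\mathcal{K}\text{ for some }v\}$, reduced as in (A5). For each $\beta$, choose $v(\beta)$ with
\[
\sigma(\beta):=A\beta+aR(\beta)+Bv(\beta)+g\in\mathcal{K}.
\]
Where $R$ is differentiable, $(\beta,R(\beta))$ minimizes $(\beta',t)\mapsto t-\nabla R(\beta)^\top\beta'$ over the epigraph. Duality gives $\zeta(\beta)\in\mathcal{K}^*$ with
\[
A^\top\zeta=-\nabla R,\qquad a^\top\zeta=1,\qquad B^\top\zeta=0,\qquad\zeta^\top\sigma=0.
\]
By (A1), we can make these choices analytic, along with $R$, on finitely many open cells with dense union. We can also arrange that, on each cell, every coordinate of $\sigma$ has constant sign and every block of $\sigma$ stays either in the interior or on the boundary of its factor of $\mathcal{K}$. On a connected open subset of a cell, the displayed equations give
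\[
\partial R-\nabla R^\top\partial\beta=\zeta^\top\partial\sigma,\qquad D_h^2R=\zeta^\top D_h^2\sigma .
\]
We evaluate the right-hand sides block by block, and from now on $\sigma$ and $\zeta$ denote one block. The function $\beta'\mapsto\zeta(\beta)^\top\sigma(\beta')$ is non-negative and vanishes at $\beta'=\beta$. Thus every block satisfies $\zeta^\top D_h^2\sigma\ge0$.

For a semialgebraic factor, $\sigma(\beta)$ minimizes the linear function $\zeta(\beta)$ over the factor, so $\zeta^\top\partial\sigma=0$ by Lemma~\ref{lem:tangent}. For an exponential or power cone there are four cases.
\begin{enumerate}
\item[\emph{(a)}] If $\sigma$ is interior, then $\zeta=0$.
\item[\emph{(b)}] Suppose that $\sigma_2=0$ (exponential cone) or $\sigma_1\sigma_2=0$ (power cone). The vectors obtained by keeping one coordinate of $\sigma$ and setting the others to zero lie in the cone, so $\zeta_k\sigma_k=0$ for each $k$. Then $\zeta_k$ or $\sigma_k$ vanishes identically, and $\zeta^\top\partial\sigma=0$.
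\item[\emph{(c)}] On the remaining boundary of a power cone, $\sigma_3=\pm\sigma_1^\alpha\sigma_2^{1-\alpha}$ and $\zeta$ is a multiple of $(\alpha/\sigma_1,(1-\alpha)/\sigma_2,-1/\sigma_3)$. By~\eqref{eq:rules}, $\zeta^\top\partial\sigma=0$.
\item[\emph{(d)}] On the remaining boundary of an exponential cone, $\sigma=\sigma_2(\exp b,1,b)$ with $b\in\mathcal{O}$, and $\zeta=\zeta_1(1,(b-1)\exp b,-\exp b)$ with $\zeta_1\ge0$. For $w=\zeta_1\sigma_2\exp b\ge0$, direct computation gives $\zeta^\top\partial\sigma=w\chi(b)$ and $\zeta^\top D_h^2\sigma=w(D_hb)^2$.
\end{enumerate}
Summing over the blocks proves~\eqref{eq:lift}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gap}]
The proof has three steps. We derive an identity for the weights $w_i$, turn it into a bound on $\nabla^2R$, and transfer that bound to $F$.

\emph{Step 1.} Let $\mathcal{B}$ be the definable set of all $\beta$ for which $\Lambda(\beta)$ is attained and $R(\beta)=\ell(\beta_0)+\epsilon\Lambda(\beta)$. Select a maximizer $x^\star(\beta)$ definably on $\mathcal{B}$. Refine the cells from the proof of Lemma~\ref{lem:lift} so that $\mathcal{B}$ is a union of cells and, on each open cell $\mathcal{U}\subseteq\mathcal{B}$, the map $x^\star$ is analytic with coordinates of constant sign. On such a cell, set
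\[
e^\star=\beta_0+\bx^\top x^\star,\qquad\tau=\ell'(e^\star),\qquad\pi=\epsilon/\|x^\star\|_p.
\]
Optimality of $x^\star$ gives $\nabla\Lambda=\nabla_\beta G(x^\star,\beta)$. By Lemma~\ref{lem:tangent}, it also gives $\nabla_xG(x^\star,\beta)^\top\partial x^\star=0$ for every $\R$-linear derivation $\partial$.

Fix $\beta'\in\mathcal{U}$ and a direction $h=(0,\hx)$, and set $\chi(b)=D_hb(\beta')$. Then $\chi(\beta_0)=\chi(\ell(\beta_0))=0$ and $\chi(\ell(e^\star))=\tau(\beta')\chi(e^\star)$. Apply a $\chi$-derivation from Lemma~\ref{lem:ax} to $R=\ell(\beta_0)+\epsilon G(x^\star,\beta)$. By~\eqref{eq:rules}, the only deviation from the chain rule comes from $\ell(e^\star)$. The first part of~\eqref{eq:lift} therefore reads
\begin{equation}\label{eq:two}
\sum_iw_i(\beta)\,D_hb_i(\beta')=\pi(\beta)\,[\tau(\beta)-\tau(\beta')]\,D_he^\star(\beta')\qquad\forall\beta,\beta'\in\mathcal{U}.
\end{equation}

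\emph{Step 2.} Let $W$ be the set of all real vectors $(a,m,m')$ with $a\ge0$ such that
\[
\sum_ia_iD_hb_i=(m-m'\tau)\,D_he^\star\quad\text{on }\mathcal{U}\text{ for all }h=(0,\hx).
\]
These equations define a subspace of a finite-dimensional space, so $W$ is a polyhedral cone. Choose finitely many generators $(a^k,m_k,m_k')$ with $\sum_ia_i^k\le1$ and $|m_k|\le1$. By~\eqref{eq:two}, for each $\beta\in\mathcal{U}$ the vector $(w(\beta),\pi(\beta)\tau(\beta),\pi(\beta))$ is a combination of these generators with coefficients $\mu_k\ge0$. Its second component shows that $\sum_{k:m_k\ne0}\mu_k\ge\pi\tau>0$. The second part of~\eqref{eq:lift} and the Cauchy--Schwarz inequality now give, at $\beta$,
\begin{equation}\label{eq:hess}
D_h^2R\ \ge\ \sum_k\mu_k\sum_ia_i^k(D_hb_i)^2\ \ge\ \sum_k\mu_k(m_k-m_k'\tau)^2(D_he^\star)^2\ \ge\ \pi\tau\gamma(\tau)(D_he^\star)^2.
\end{equation}
Here $\gamma(t)$ is the minimum of $1$ and the numbers $(m_k-m_k't)^2$, taken over all open cells in $\mathcal{B}$ and all their generators with $m_k\ne0$. This function is continuous, positive at $0$, and has finitely many zeros.

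\emph{Step 3.} Let $(\bar\beta,\bar u)$ be regular, and let $\beta$ be a nearby point of an open cell. Near $\beta$ we have $x^\star=x(u^\star)$ with $u^\star$ analytic. The function
\[
F(u,\beta)=\ell(\beta_0)+\Lambda(\beta)\|x(u)\|_p-\ell(\beta_0+\bx^\top x(u))
\]
is non-negative and vanishes on the graph of $u^\star$, so its full gradient vanishes there. Let $H=\nabla_u^2F$, and let $T$ be the Jacobian of the patch, both evaluated at $u^\star(\beta)$. Choose $h=(0,\hx)$ with $\hx^\top x^\star(\beta)=0$, so that $D_h\Lambda(\beta)=0$, and write $\dot u=D_hu^\star(\beta)$. Differentiating $\nabla_uF=0$ and $h^\top\nabla_\beta F=0$ along the graph in direction $h$ gives
\[
H\dot u=\tau\,T^\top\hx,\qquad\|x^\star\|_p\,D_h^2\Lambda=\tau\,\hx^\top T\dot u=\dot u^\top H\dot u.
\]
Thus $D_h^2R=\pi\,\dot u^\top H\dot u$. Since $D_he^\star=\bx^\top T\dot u$, inequality~\eqref{eq:hess} becomes
\[
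\dot u^\top H\dot u\ge\tau\gamma(\tau)(\bx^\top T\dot u)^2 .
\]
The condition $\varphi\ne u^\top\nabla\varphi$ says that the matrix $[x^\star\ \ T]$ is invertible. Hence $T^\top\hx$ ranges over all of $\R^{K-1}$. It follows that $H$ is invertible and that $\dot u$ also ranges over all of $\R^{K-1}$. Finally, let $\beta\to\bar\beta$ through the open cells. Regularity gives $u^\star(\beta)\to\bar u$ and $\Lambda(\beta)\to\Lambda(\bar\beta)$, and the claim follows by continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cube}~(i)]
Reflections $x_m\mapsto1-x_m$ and the exchange of labels act on $\beta$ by invertible linear maps, so we may take the sample $(0,-1)$. Restrict $R$ to the subspace on which the last $K-1$ coefficients of $\bx$ coincide. Averaging the last $K-1$ features then preserves the score and does not increase the norm. Set $U=(K-1)^{1/p}$. Through the isometry $(x_1,u)\mapsto(x_1,u/U,\dots,u/U)$, the restriction becomes the objective for the rectangle $[0,1]\times[0,U]$, with coefficients $(\beta_0,\beta_1,\beta_2)$. We have $U\ge1$ and $U^p\ge p-1$.

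Assume that the objective for the rectangle has a conic representation, and let $\gamma$ be as in Proposition~\ref{prop:gap}. We use the patch $x(u)=(1,u)$, $0<u<U$. For $c(u)=(1+u^p)^{1/p}$ we have
\[
c'(u)=\Big(\frac{u}{c(u)}\Big)^{p-1},\qquad r(u):=\frac{c''(u)}{c'(u)}=\frac{p-1}{u(1+u^p)},
\]
and $r$ is decreasing. Fix $\tau\in(0,1)$, and define $\bar e$ by $\ell'(\bar e)=\tau$. Then $\ell(\bar e)=-\log(1-\tau)>\tau$. For $\bar u\in(0,U)$, set
\[
\beta_2=r(U),\qquad\lambda=\tau\beta_2/c'(\bar u),\qquad s=\ell(\bar e)-\lambda c(\bar u).
\]
As $\bar u\to U$, the product $\lambda c(\bar u)$ tends to $\tau(p-1)/U^p\le\tau$. Thus $s>0$ for $\bar u$ close to $U$, and we can set $\beta_0=\ell^{-1}(s)$ and $\beta_1=\bar e-\beta_0-\beta_2\bar u$. We claim that $(1,\bar u)$ is the unique maximizer of $G(\cdot,\beta)$ and that $\Lambda(\beta)=\lambda$.

Consider first the edge $x_1=1$. Let $e(u)=\beta_0+\beta_1+\beta_2u$ and $F(u)=s+\lambda c(u)-\ell(e(u))$. By construction, $F(\bar u)=F'(\bar u)=0$. On $(0,U]$, the derivative $F'$ has the sign of $\log(\lambda c'(u))-\log(\beta_2\ell'(e(u)))$. This expression has derivative $r(u)-r(U)[1-\ell'(e(u))]>0$. Hence $F>0$ on $[0,U]\setminus\{\bar u\}$, and $G\le\lambda$ on this edge with equality only at $\bar u$.

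Next, strict convexity of $\ell$ gives $\lambda c(\bar u)=\ell(\bar e)-\ell(\beta_0)<\tau(\beta_1+\beta_2\bar u)$. Substituting $\tau\beta_2=\lambda\bar u^{p-1}c(\bar u)^{1-p}$ yields $\tau\beta_1>\lambda c(\bar u)^{1-p}$, and so
\begin{equation}\label{eq:ratio}
\beta_1/\beta_2>\bar u^{1-p}>U^{1-p}.
\end{equation}
In particular, $\beta_1,\beta_2>0$. Thus $G$ increases strictly along rays, and its supremum is attained, and only on the edges $x_1=1$ and $u=U$. At a maximizer $(x_1,U)$ with $x_1<1$, the partial derivative of $G$ in $x_1$ would be non-positive and that in $u$ non-negative. These two conditions give $\beta_1/\beta_2\le(x_1/U)^{p-1}$, contrary to~\eqref{eq:ratio}. This proves the claim.

The two edges are compact and consist of points of norm at least $1\ge\epsilon$. By uniqueness of the maximizer and Observation~\ref{obs:one}, the pair $(\beta,\bar u)$ is regular. Proposition~\ref{prop:gap} gives
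\[
F''(\bar u)=\tau\beta_2\,[r(\bar u)-(1-\tau)\beta_2]\ \ge\ \tau\gamma(\tau)\beta_2^2 .
\]
Letting $\bar u\to U$ yields $\gamma(\tau)\le\tau$. Letting $\tau\to0$ then contradicts $\gamma(0)>0$.

Finally, suppose that the set~\eqref{eq:dual} had a conic representation for some training set. Projecting out $s_2,\dots,s_N$ leaves exactly the constraints for the first sample, because $\X$ is bounded. Minimizing $\lambda+s_1$ over this projection would represent the one-sample objective with $\epsilon=1$.
\end{proof}

The next two proofs use the cone
\[
\mathcal{L}=\{(\mu,a,\rho):\mu\ge0,\ \ \mu\log\xi\le a+\rho\xi\ \ \forall\xi>0\},
\]
which is linearly isomorphic to the exponential cone. We call $(\mu,\ \mu(\log\bar\xi-1),\ \mu/\bar\xi)\in\mathcal{L}$ the \emph{tangent at $\bar\xi$ with weight $\mu$}.

\begin{proof}[\bf Proof of Lemma~\ref{lem:entropy}]
Fix $Z=2+8/\eta$, an integer $J\ge32/\eta$ and an even integer $k\ge2\exp(Z)/\eta$. Fix also a polynomial $P$ with $0\le t\log t-P(t)\le\eta/(2J)$ on $(0,1]$. Let $B_j(t)=(\sqrt t)^j(1-\sqrt t)^{2J-j}$ for $j=0,\dots,2J$. We put $Q$ in $\mathcal{Q}_\eta$ if there are $(\mu_j,a_j,\rho_j)\in\mathcal{L}$ such that, on $[0,1]$,
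\begin{equation}\label{eq:cert}
w:=\sum_j\mu_jB_j\le1,\qquad Q+(1-w)P-k\sum_j\big(a_jt+\rho_jt^{1-1/k}\big)B_j\ge0.
\end{equation}
Both conditions ask for the non-negativity of a polynomial in $t^{1/k}$ whose coefficients are affine in the variables. By (A4), $\mathcal{Q}_\eta$ has a standard representation.

Taking $\xi=t^{-1/k}$ in the definition of $\mathcal{L}$ gives $\mu_jt\log t\ge-k(a_jt+\rho_jt^{1-1/k})$. Multiply by $B_j$, sum over $j$, and add $(1-w)\,t\log t\ge(1-w)P$. Together with~\eqref{eq:cert}, this proves~\emph{(i)}.

For~\emph{(ii)}, set $h=(\sqrt t-\sqrt{\bar t})^2$ and $w=(1-h)^J\in[0,1]$. The two factors of
\[
1-h=(1-\sqrt t+\sqrt{\bar t})(1+\sqrt t-\sqrt{\bar t})
\]
are non-negative combinations of $\sqrt t$ and $1-\sqrt t$. Hence $w=\sum_j\mu_jB_j$ with $\mu_j\ge0$. Choose the tangents at $\bar t^{-1/k}$ with these weights. For $t\in(0,1]$, write
\[
z=\log(\bar t/t),\quad\phi(z)=\exp z-1-z,\quad D=D(t,\bar t)=t\phi(z),\quad E=tk\phi(z/k),\quad S=D-\rho(t-\bar t)^2.
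\]
The second expression in~\eqref{eq:cert} equals $S-wE-(1-w)(t\log t-P)$. Since $1-w\le Jh$, it suffices to prove
\begin{equation}\label{eq:goal}
S-wE\ge\eta h/2 .
\end{equation}
The quotient $D/(t-\bar t)^2=\int_0^1(1-v)/(\bar t+v(t-\bar t))\,\dd v$ decreases in $t$. The assumption on $\rho$ therefore gives $S\ge\eta D$. Also, $D-h=2t\phi(z/2)\ge0$. Thus~\eqref{eq:goal} holds whenever $wE\le\eta D/2$.

This is the case if $w\le\eta/2$, because $E\le D$ by convexity of $\phi$. It is also the case if $z\ge-Z$. Indeed, comparing second derivatives on $[-Z,\infty)$ gives $k\phi(z/k)\le(\exp(Z)/k)\,\phi(z)\le\eta\phi(z)/2$.

It remains to consider $w>\eta/2$ and $z<-Z$. Then $\bar t\le t/4$, so $t/4\le h\le t$, and $D\ge t|z|/2$. We have the three estimates
\begin{align*}
(1-w)D&\ \ge\ wJh\cdot t|z|/2\ \ge\ 2t^2|z|,\\
w(D-E)&\ \ge\ (\eta/2)\,t\,\big[k(1-\exp(-Z/k))-1\big]\ \ge\ (\eta/2)\,t\,(Z/2-1)\ =\ 2t,\\
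\rho(t-\bar t)^2&\ \le\ 2t^2\log(1/\bar t)\ =\ 2t^2|z|+2t^2\log(1/t)\ \le\ 2t^2|z|+t .
\end{align*}
The first uses $w(1+Jh)\le(1-h^2)^J\le1$, the second uses $Z\le k$, and the third uses $D(1,\bar t)\le\log(1/\bar t)$ and $\bar t\le1/4$. Therefore
\[
S-wE=(1-w)D+w(D-E)-\rho(t-\bar t)^2\ge t\ge h .
\]
This proves~\eqref{eq:goal}, and~\eqref{eq:cert} extends to $t=0$ by continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cube}~(ii)]
It suffices to represent the set~\eqref{eq:dual}. After a linear change of variables, each of its rows has the form
\begin{equation}\label{eq:row}
\ell(\beta_0+\bx^\top x)\le s+\lambda\|x\|_p\qquad\forall x\in[0,1]^K,
\end{equation}
with $\lambda\ge0$. A single constraint $\ell(a)\le b$ reads $\exp(-b)+\exp(a-b)\le1$ and needs two exponential cones. If $p\in\{1,\infty\}$, the cube splits into finitely many polytopes on which the norm is affine. By convexity of $\ell$, it suffices to impose~\eqref{eq:row} at their vertices.

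Now let $K<p<\infty$. The norm is linear along rays from the origin. Thus~\eqref{eq:row} is equivalent to $\ell(\beta_0)\le s$, which implies $s>0$, together with $K$ facet constraints
\begin{equation}\label{eq:facet}
\ell(e(u))\le s+\lambda c(u)\qquad\forall u\in[0,1]^{K-1}.
\end{equation}
Here $e$ is affine in $u$ with coefficients linear in $\beta$, and $c(u)=(1+\|u\|_p^p)^{1/p}\in[1,2]$. We treat~\eqref{eq:facet} in three steps.

\emph{Step 1: for some $\theta\in(0,1)$, the function $\log(c-\theta)$ is convex on $[0,1]^{K-1}$ and has a standard representation.} Choose rationals $q\in(K,p]$ and $\alpha>0$ with $(1+q\alpha)(K-1)\le q-1$, and an integer $M\ge1/(p\alpha)$. Then $\log(c-\theta)$ is the composition
\[
v_1=\|u\|_p^{p/q},\quad v_2=(1+v_1^q)^{-\alpha},\quad v_3=v_2^{1/(Mp\alpha)},\quad v_4=\sqrt{v_3}\,(1-\theta v_3^M)^{-1/(2M)},\quad-2M\log v_4,
\]
in which $v_3=c^{-1/M}$. The first map is convex. The second is decreasing, and it is concave where $(1+q\alpha)v_1^q\le q-1$, which covers the range $v_1^q\le K-1$. The third is concave and increasing. For small $\theta$, the fourth is $C^2$-close to the square root on $[2^{-1/M},1]$, and hence concave and increasing there. The last is convex and decreasing. The first and third maps are representable with power cones, the second and fourth by (A4), and the last with an exponential cone. Chaining their epigraphs and hypographs proves the claim.

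\emph{Step 2: a sufficient system.} Write $\tilde c=c-\theta$ and $\tilde s=s+\theta\lambda$. Introduce auxiliary variables subject to
\begin{align}
&e(u)\le A+\nu\log\tilde c(u)\qquad\forall u\in[0,1]^{K-1},\label{eq:s1}\\
&(\nu,a_1,\lambda),\ (\mu_2,a_2,\rho_2),\ (\mu_3,a_3,\rho_3)\in\mathcal{L},\qquad\mu_2-\mu_3=\nu-1,\label{eq:s2}\\
&Q\in\mathcal{Q}_{\theta/2}\quad\text{for}\quad Q(t)=\tilde s-\rho_3-(A+a_1+a_2+a_3)(1-t)-\rho_2(1-t)^2.\label{eq:s3}
\end{align}
Since $\nu\ge0$, constraint~\eqref{eq:s1} says that an affine inequality is valid on the epigraph of $\log\tilde c$. By Step~1, (A5) and Lemma~\ref{lem:entropy}, the system has a standard representation.

Let $\tau\in(0,1)$ and $t=1-\tau$. Evaluate the three inequalities encoded in~\eqref{eq:s2} at $\xi=\tilde c(u)/\tau$, $\xi=\tau$ and $\xi=1/\tau$, respectively, and multiply them by $\tau$:
\begin{equation}\label{eq:three}
\begin{gathered}
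\nu\tau\log\tilde c(u)-\nu\tau\log\tau\le a_1\tau+\lambda\tilde c(u),\\
\mu_2\tau\log\tau\le a_2\tau+\rho_2\tau^2,\qquad-\mu_3\tau\log\tau\le a_3\tau+\rho_3 .
\end{gathered}
\end{equation}
Adding these and using~\eqref{eq:s1} and~\eqref{eq:s3} gives
\[
s+\lambda c(u)-\big[\tau e(u)-\tau\log\tau-t\log t\big]\ \ge\ t\log t+Q(t)\ \ge\ 0 .
\]
The supremum of the bracket over $\tau$ is $\ell(e(u))$, so~\eqref{eq:facet} holds.

\emph{Step 3: the system is necessary.} Assume~\eqref{eq:facet} with $s>0$ and $\lambda\ge0$. Let $\bar u$ minimize the non-negative $C^1$ function $\ell^{-1}(s+\lambda c(u))-e(u)$ over $[0,1]^{K-1}$, and set
\[
\bar e=\ell^{-1}(s+\lambda c(\bar u)),\quad\bar\tau=\ell'(\bar e),\quad\bar t=1-\bar\tau,\quad\nu=\lambda\tilde c(\bar u)/\bar\tau,\quad A=\bar e-\nu\log\tilde c(\bar u).
\]
The convex function $A+\nu\log\tilde c(u)-e(u)$ has the same value and gradient at $\bar u$ as the function just minimized. It is therefore also minimized at $\bar u$, which proves~\eqref{eq:s1}.

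To satisfy~\eqref{eq:s2}, take the tangents at $\tilde c(\bar u)/\bar\tau$, $\bar\tau$ and $1/\bar\tau$ with weights $\nu$, $(\nu-1)_+$ and $(1-\nu)_+$. The first has last component $\lambda$, as required. With these choices, $t\log t+Q(t)$ equals $\ell(\bar e)-\tau\bar e+\tau\log\tau+t\log t$ minus the three slacks in~\eqref{eq:three} at $u=\bar u$. Each of these four functions vanishes, together with its derivative, at $\tau=\bar\tau$. Hence
\[
t\log t+Q(t)=D(t,\bar t)-\rho_2(t-\bar t)^2 .
\]
If $\rho_2=0$, then Lemma~\ref{lem:entropy}~\emph{(ii)} gives~\eqref{eq:s3}. If $\rho_2>0$, then $\rho_3=0$, and evaluating at $t=1$ gives $\rho_2(1-\bar t)^2=D(1,\bar t)-\tilde s$. Since $c\le2$,
\[
\tilde s\ \ge\ \tfrac\theta2\,(s+\lambda c(\bar u))\ =\ \tfrac\theta2\log(1/\bar t)\ \ge\ \tfrac\theta2D(1,\bar t),
\]
so Lemma~\ref{lem:entropy}~\emph{(ii)} again gives~\eqref{eq:s3}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:support}]
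We rescale the instance, solve the limiting half-space instance, and then perturb its solution.

\emph{Step 1: rescaling.} The boundary of $\X$ is locally the graph of a semialgebraic function, so it is an analytic hypersurface near some point. After a rigid motion, this point is the origin, $\X\subseteq\{x_1\le0\}$, and near the origin $\X=\{(x_1,u):x_1\le\psi(u)\}$ for an analytic $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. For small $\delta>0$, place the sample at the interior point $(-\delta,0)$ with label $-1$, and let $\epsilon\le\delta$.

Translate the sample to the origin and divide all lengths by $\delta$. This changes $\beta$ by an invertible linear map. The new radius is at most $1$, and the new label cost is $\ky/\delta$. The new support $\X_\delta$ lies in $\X_0=\{x_1\le1\}$. On any fixed bounded region and for small $\delta$, it is given by $x_1\le\varphi_\delta(u):=1+\psi(\delta u)/\delta$. This function is jointly analytic in $(\delta,u)$, with $\varphi_0=1$. Thus $x_\delta(u)=(\varphi_\delta(u),u)$ is a patch on any fixed bounded open set when $\delta$ is small. We write $u=(v,q)\in\R\times\R^{K-2}$, where $q$ is absent if $K=2$.

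\emph{Step 2: the half-space.} Let $c(v)=\sqrt{1+v^2}$, and set
\[
v^\circ=\sqrt8,\qquad\lambda^\circ=\tfrac{25}{24},\qquad\beta_2^\circ=\tfrac{26}{9\sqrt8},\qquad\ell(\beta_0^\circ)=\log26-\tfrac{25}8,\qquad\beta_0^\circ+\beta_1^\circ=\log25-\tfrac{26}9 .
\]
The other coefficients of $\beta^\circ$ are zero. We have $\ell(\beta_0^\circ)\in(0.13,0.14)$ and $\beta_0^\circ+\beta_1^\circ\in(0.3,0.4)$. It follows that $-2.1<\beta_0^\circ<0$ and $0<\beta_1^\circ<2.5$. Also $0<\beta_2^\circ<\lambda^\circ$, and so $\|\bx^\circ\|_2<2.8$.

Let $e(v)=\beta_0^\circ+\beta_1^\circ+\beta_2^\circ v$ and $f(v)=\ell(\beta_0^\circ)+\lambda^\circ c(v)-\ell(e(v))$. At $v^\circ$ we have $c=3$, $e=\log25$ and $\ell'(e)=25/26$, which gives $f(v^\circ)=f'(v^\circ)=0$. Moreover,
\[
f''=(\beta_2^\circ)^2c^{-3}\big(\tfrac{675}{676}-g\big)\quad\text{for}\quad g=c^3\ell''(e),\qquad(\log g)'=\frac{3v}{1+v^2}+\beta_2^\circ\,[1-2\ell'(e)] .
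\]
The last expression vanishes at $v^\circ$ and has a negative derivative on $[1,\infty)$. We have $g(v^\circ)=675/676$, and $g\le2^{3/2}/4<675/676$ on $[0,1]$. Hence $f''>0$ on $[0,\infty)\setminus\{v^\circ\}$, and
\begin{equation}\label{eq:cusp}
f=f'=f''=f'''=0<f''''\qquad\text{at }v^\circ .
\end{equation}
Since $f(-v)\ge f(v)$ for $v\ge0$, the function $f$ is positive on $\R\setminus\{v^\circ\}$.

\emph{Step 3: locating the maximizers.} For a unit vector $n$, let $\bar G(n,\beta)$ be the supremum of $G(\cdot,\beta)$ over the part of the ray through $n$ that lies in $\X_0$. By monotonicity along rays,
\[
\bar G(n,\beta)=\begin{cases}n_1\,[\ell(\beta_0+\bx^\top n/n_1)-\ell(\beta_0)]&\text{if }n_1>0,\\(\bx^\top n)_+&\text{otherwise.}\end{cases}
\]
This function is continuous because $|\ell(e)-e_+|\le\log2$. At $\beta^\circ$, it is at most $\beta_2^\circ<\lambda^\circ$ when $n_1\le0$. By Step~2, its maximum is $\lambda^\circ$, attained only in the direction of $(1,u^\circ)$, where $u^\circ=(v^\circ,0)$.

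Fix a compact neighborhood $V$ of $u^\circ$, and let $(\beta,\delta)$ be close to $(\beta^\circ,0)$. Rays in a small fixed neighborhood of the maximizing direction leave $\X_\delta$ through $x_\delta(V)$, and $G$ increases strictly along them. On all other rays, $G\le\bar G$ stays below $\lambda^\circ$ by a fixed margin, whereas $G(x_\delta(u^\circ),\beta)$ is close to $\lambda^\circ$. Thus the supremum $\Lambda(\beta)$ over $\X_\delta$ is attained, all maximizers lie in $x_\delta(V)$, and $\Lambda(\beta)>1$.

For small $V$, the maximizers have norm close to $3$, which exceeds the radius. If $\ky<\infty$, let $\Delta=\operatorname{diam}\X/\delta$. For small $\delta$ and all $x\in\X_\delta$,
\[
\ell(-\beta_0-\bx^\top x)-\ell(\beta_0)-\Lambda(\beta)\|x\|_2\ \le\ |\beta_0|+(\|\bx\|_2-1)\|x\|_2\ \le\ 2.1+1.8\Delta\ \le\ 2\Delta\ \le\ \Lambda(\beta)\ky/\delta .
\]
This is~\eqref{eq:flip} for the rescaled instance. Observation~\ref{obs:one} therefore applies throughout a neighborhood of $\beta^\circ$ that does not depend on the small parameter $\delta$.

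\emph{Step 4: perturbation.} For parameters $(\beta_0,\beta_1,\beta_2,\lambda,\delta)$ near $(\beta_0^\circ,\beta_1^\circ,\beta_2^\circ,\lambda^\circ,0)$, with the other coefficients of $\beta$ equal to zero, set
\[
e(v,q)=\beta_0+\beta_1\varphi_\delta(v,q)+\beta_2v,\qquad F(v,q)=\ell(\beta_0)+\lambda\|x_\delta(v,q)\|_2-\ell(e(v,q)).
\]
At $\delta=0$, the function $F$ is minimized in $q$ at $q=0$, with a positive definite Hessian in $q$. Choose $V=V_1\times V_2$ as a small convex product neighborhood. For nearby parameters and $v\in V_1$, the function $F(v,\cdot)$ then has a unique minimizer $q(v)$ on $V_2$, which is interior and analytic in $v$ and the parameters. Redefine $f(v)=F(v,q(v))$. By~\eqref{eq:cusp}, we may assume that $f''''>0$ on $V_1$.

For $(\bar e,\delta)$ near $(\log25,0)$, consider the five equations
\begin{equation}\label{eq:ift}
f(v)=f'(v)=f''(v)=f'''(v)=0,\qquad e(v,q(v))=\bar e
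\end{equation}
in the unknowns $(\beta_0,\beta_1,\beta_2,\lambda,v)$. Step~2 gives a solution at $(\log25,0)$. To check that its Jacobian is non-singular, use the coordinates $s=\ell(\beta_0)$ and $e=\beta_0+\beta_1+\beta_2v$ in place of $\beta_0$ and $\beta_1$. The last equation involves only $e$, and $s$ occurs only in the first. The remaining equations read $\lambda c^{(j)}(v)-\beta_2^j\ell^{(j)}(e)=0$ for $j=1,2,3$. After scaling rows and columns by non-zero factors, their Jacobian in $(\lambda,\beta_2,v)$ has rows $(1,j,r_j)$, where $r_j=c^{(j+1)}/c^{(j)}$. Its determinant is
\[
r_1-2r_2+r_3=\Big(\log\Big|\frac{c'c'''}{(c'')^2}\Big|\Big)'=\big(\log(3v^2)\big)'=\frac2v\ne0 .
\]

By the implicit function theorem, we can fix a small $\delta>0$ such that~\eqref{eq:ift} has a solution near that of Step~2 for every $\bar e$ in an open interval. Consider such a solution, and write $\bar u=(v,q(v))$. Since $f''''>0$, the function $F$ is non-negative on $V$ and vanishes only at $\bar u$. By Step~3 and compactness of $V$, we have $\Lambda(\beta)=\lambda$, and $(\beta,\bar u)$ is regular. The vector $\dot u=(1,q'(v))$ satisfies
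\[
\dot u^\top\nabla^2F(\bar u)\,\dot u=f''(v)=0,
\]
while $\nabla e(\bar u)^\top\dot u$ is close to $\beta_2^\circ>0$. If $R$ had a conic representation, Proposition~\ref{prop:gap} would give $\gamma(\ell'(\bar e))=0$ for all $\bar e$ in an open interval. This is impossible because $\gamma$ has finitely many zeros.
\end{proof}

\end{document}
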